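\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\obs}{\widehat{\xi}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Monotonicity of Wasserstein Probability Flows\\ via Doubly Stochastic Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} The Wasserstein Probability Flow method of Anderson and Keehan estimates a changing distribution by weighting past observations. Their main structural theorem says that an observation gains no weight when it is moved earlier in time, past observations from other components of the optimal flow. We give a short proof of a stronger statement. Written in terms of a doubly stochastic matrix, the estimation problem has a separable objective, and the theorem follows from an exchange along one alternating cycle. We make no use of their uniqueness theorem, which we show by a four-point example to be false as stated. The same exchange proves a corrected version. For Euclidean distances we show that the estimate is unique for almost all data.

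\section{Introduction}
When data come from a distribution that drifts, recent observations should count for more than old ones. Rolling windows and exponential smoothing impose this by design. If the weights come from an optimization problem instead, then any preference for recent data has to be proved. This paper is about how to prove it for the \emph{Wasserstein Probability Flow} (WPF) method of Anderson and Keehan \cite{AK}, which fits one distribution per period by maximum likelihood and charges for the Wasserstein distance between neighbouring periods.

There are two theorems in \cite{AK}. Theorem~1 asserts that the last fitted distribution, called the \emph{terminal distribution}, is unique under a subset-sum condition on the distances. Theorem~2 assumes that condition and shows that the terminal probability of an observation does not rise when it is moved earlier, so long as the observations it passes lie in other components of the optimal flow. The analysis in \cite{AK} leads up to this second result, and we treat it as the main theorem. The only proof we know of is the original one. It reaches a flow problem through a finite-support theorem for moment problems and two rerouting constructions. It then decomposes the difference of two optimal flows into cycles, collects these into two bundles, and compares the effects of the bundles at every node.

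A separate literature studies how optimal flows respond to changes in their data. Shapley \cite{Shapley} showed that two agents on the same side of an assignment problem are substitutes. Gale and Politof \cite{GP} and Granot and Veinott \cite{GV} developed the corresponding theory for the arcs of a network, and Murota and Shioura \cite{MS} related it to discrete convexity. Our exchange lemma is a form of the cycle argument used in this literature, and applying such an exchange to a nearest optimal solution is a familiar device in discrete convex analysis \cite{Murota}. We prove what we need directly.

Another classical idea is to turn a flow problem into a transportation problem by placing the unused capacity of each node on the diagonal of a matrix. This goes back to Orden \cite{Orden}; see also Hoffman and Markowitz \cite{HM}. It suits WPF because each likelihood term then depends on a single entry. From \cite{AK} we keep two ideas: a reordering changes only which variables must vanish, and the optimal solutions for two orders can be compared by concavity.

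Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We reduce WPF, in one step, to a separable concave problem over doubly stochastic matrices.
\item We give a short proof of \cite[Theorem~2]{AK}. It needs no subset-sum or uniqueness assumption, and it replaces the condition on components by a weaker one.
\item We show that \cite[Theorem~1]{AK} is false as stated, and we prove uniqueness under a corrected condition.
\end{enumerate}

Section~\ref{sec:model} describes the model and the reduction. Section~\ref{sec:flows} contains the exchange lemma and the results on uniqueness. The main theorem is proved in Section~\ref{sec:components}, which relies on nothing after Lemma~\ref{lem:exchange}. Section~\ref{sec:discussion} compares the proof with the original, and an appendix treats uniqueness in one dimension.

\section{Model}\label{sec:model}
We begin by fixing notation. Let $d$ be a lower-semicontinuous metric on a closed set $\Xi\subseteq\reals^m$. For Borel probability measures on $\Xi$, the Wasserstein distance $W(\Prob,\mathbb{Q})$ is the infimum of $\Expt\, d(Z,Z')$ over random pairs with $Z\sim\Prob$ and $Z'\sim\mathbb{Q}$. We write $\delta_\xi$ for the point mass at $\xi$, put $[T]=\{1,\ldots,T\}$, and set $\log 0=-\infty$. Given observations $\obs_1,\ldots,\obs_T\in\Xi$, the problem of \cite{AK} is
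\begin{equation}\label{WPF}
\maximize_{\Prob_1,\ldots,\Prob_T}\quad J(\Prob_1,\ldots,\Prob_T):=\sum_{t=1}^T\log\Prob_t(\{\obs_t\})-\lambda\sum_{t=1}^{T-1}W(\Prob_t,\Prob_{t+1}). \tag{WPF}
\end{equation}
We take $\lambda>0$. (For $\lambda=0$ the only optimal solution is $\Prob_t=\delta_{\obs_t}$, so uniqueness and monotonicity are immediate.)

The reduction uses two textbook facts. First, optimal couplings exist and can be glued \cite[Theorem~4.1 and Chapter~1]{Villani}: any $\Prob_1,\ldots,\Prob_T$ are the laws of random variables $Z_1,\ldots,Z_T$ with $\Expt\, d(Z_t,Z_{t+1})=W(\Prob_t,\Prob_{t+1})$ for all $t<T$. Second, every doubly stochastic matrix is a convex combination of permutation matrices \cite{Birkhoff}.

\subsection*{Reduction to a Matrix Problem}
Our matrices have rows and columns indexed by $0,1,\ldots,T$. Put $d_{ij}=d(\obs_i,\obs_j)$ for $i,j\in[T]$, and $d_{ij}=0$ if $i=0$ or $j=0$. A cell $(i,j)$ is \emph{admissible} if $i=0$, or $j=0$, or $i=j$, or observation $i$ is made before observation $j$. A matrix is \emph{feasible} if it is doubly stochastic and vanishes outside the admissible cells. We consider the problem
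\begin{equation}\label{matrix}
\maximize_{X\text{ feasible}}\quad F(X):=\sum_{t=1}^T\log(1-X_{tt})-\lambda\sum_{i,j}d_{ij}X_{ij}.
\end{equation}
Observe that $F$ is a sum of concave functions of single entries.

For $S=\{t_1<\cdots<t_r\}\subseteq[T]$, let $D(S)=d_{t_1t_2}+\cdots+d_{t_{r-1}t_r}$. Let $\Pi_S$ be the matrix of the permutation $0\to t_1\to\cdots\to t_r\to0$ that fixes all other indices, with a $1$ in cell $(i,j)$ when $i\to j$. Thus $\Pi_\emptyset$ is the identity. These are exactly the feasible permutation matrices, because a nontrivial cycle avoiding $0$ must step backwards in time. Hence the feasible matrices are those of the form $X=\Expt\,\Pi_S$ for a random set $S$, and then
\begin{equation}\label{dictionary}
1-X_{tt}=\Pr(t\in S),\qquad X_{t0}=\Pr(\max S=t),\qquad \sum_{i,j}d_{ij}X_{ij}=\Expt\,D(S)
\end{equation}
for $t\in[T]$. Since $F$ is upper semicontinuous and finite at $\Pi_{[T]}$, the optimal matrices form a nonempty compact set. At an optimum $X_{00}=\Pr(S=\emptyset)=0$, since replacing $\emptyset$ by $\{1\}$ would raise the first log term at no cost.

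\begin{proposition}\label{prop:reduction}
Problems \eqref{WPF} and \eqref{matrix} have the same optimal value. The optimal terminal distributions are exactly the measures $\sum_{t=1}^T X_{t0}\,\delta_{\obs_t}$ with $X$ optimal for \eqref{matrix}, and each comes from an optimal solution supported on the observations.
\end{proposition}

\begin{proof}
Given $\Prob_1,\ldots,\Prob_T$, take $Z_1,\ldots,Z_T$ as above, and put $S=\{t:Z_t=\obs_t\}$ and $X=\Expt\,\Pi_S$. Then $\Pr(t\in S)=\Prob_t(\{\obs_t\})$. Let $R=d(\obs_{\max S},Z_T)$, with $R=0$ if $S$ is empty. The triangle inequality gives $\sum_t d(Z_t,Z_{t+1})\ge D(S)+R$, so
\begin{equation}\label{upper}
J(\Prob_1,\ldots,\Prob_T)\le F(X)-\lambda\,\Expt R.
\end{equation}

Conversely, let $X=\Expt\,\Pi_S$ be optimal. Start a particle at $\obs_{\min S}$, move it to $\obs_t$ at each time $t\in S$, and leave it in place at other times. It travels a distance $D(S)$, and its law $\Prob_t$ at time $t$ has $\Prob_t(\{\obs_t\})\ge\Pr(t\in S)$. Therefore $J(\Prob_1,\ldots,\Prob_T)\ge F(X)$. So the two optimal values agree and these laws are optimal. By \eqref{dictionary} the last of them is $\sum_t X_{t0}\,\delta_{\obs_t}$.

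Finally, apply \eqref{upper} to any optimal solution of \eqref{WPF}. It shows that the associated $X$ is optimal and that $R=0$ almost surely. Hence $S\neq\emptyset$ and $Z_T=\obs_{\max S}$ almost surely, so $\Prob_T$ has the stated form.
\end{proof}

\section{Network Flows and Alternating Cycles}\label{sec:flows}
In this section we connect \eqref{matrix} with the flows of \cite{AK} and show how two matrices can be moved towards each other. The reduced network-flow problem of \cite{AK} sends one unit from a source $0$ to a sink $T+1$ through the observations in time order, with flow $x(i,j)$ from $i$ to $j$ and none directly from source to sink. Its objective is $\sum_t\log q_t-\lambda\sum_{i,j\in[T]} d_{ij}\,x(i,j)$, where $q_t$ is the flow through node $t$. The network is acyclic, so $q_t\le1$. Set
\[
X_{ij}=x(i,j)\quad(0\le i<j\le T),\qquad X_{t0}=x(t,T+1),\qquad X_{tt}=1-q_t\quad(t\in[T]),
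\]
with zeros elsewhere. The flow constraints then say that all row and column sums are $1$. This identifies the flows with the feasible matrices having $X_{00}=0$, and it preserves the objective. Optimal flows and optimal matrices are therefore the same objects.

An \emph{alternating cycle} is a matrix $C$ built from distinct rows $i_1,\ldots,i_r$ and distinct columns $j_1,\ldots,j_r$, where $r\ge2$. It has $+1$ in the cells $(i_\ell,j_\ell)$, $-1$ in the cells $(i_{\ell+1},j_\ell)$, and $0$ elsewhere; here $i_{r+1}=i_1$. Its row and column sums are zero. A matrix lies \emph{between} $X$ and $Y$ if this is true entry by entry. Note that a doubly stochastic matrix between two feasible matrices is feasible. We measure nearness by $\sum_{i,j}|X_{ij}-Y_{ij}|$.

\begin{lemma}\label{lem:exchange}
Let $X\ne Y$ be doubly stochastic. In each row where they differ, mark any one cell with $Y_{ij}>X_{ij}$. Then there are $\eps>0$ and an alternating cycle $C$, with all its $+1$ entries in marked cells, such that $X+\eps C$ and $Y-\eps C$ lie between $X$ and $Y$ and
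\begin{equation}\label{exchange}
F(X+\eps C)+F(Y-\eps C)\ge F(X)+F(Y).
\end{equation}
\end{lemma}

\begin{proof}
Every nonzero row or column of $Y-X$ has entries of both signs. Choose a negative entry in each nonzero column. From a nonzero row, go to the column of its marked cell, then to the row of that column's chosen entry, and continue until a row repeats. The cells met between its two visits form $C$. Let $\eps$ be the least value of $|Y_{ij}-X_{ij}|$ on these cells. In each of them, $X_{ij}$ and $Y_{ij}$ move towards each other by the same amount and stay in the interval they span. This cannot reduce the sum of the two values of a concave function, and adding over the cells gives \eqref{exchange}.
\end{proof}

A first use of the lemma is to give a condition for uniqueness.

\begin{theorem}\label{thm:unique}
Suppose that $\sum_{i,j}d_{ij}C_{ij}\ne0$ for every alternating cycle $C$ that meets column $0$ and uses only admissible off-diagonal cells. Then the optimal terminal distribution is unique.
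\end{theorem}

\begin{proof}
All optimal matrices have the same diagonal, since $X_{00}=0$ and $\log$ is strictly concave. Suppose that optimal matrices $X$ and $Y$ differ in column $0$. Among the optimal matrices that share its column $0$, take $Y$ nearest to $X$. Apply Lemma~\ref{lem:exchange} with any marking. Both $X+\eps C$ and $Y-\eps C$ are feasible, so by \eqref{exchange} both are optimal. The choice of $Y$ forces $C$ to meet column $0$. Its cells are admissible and off the diagonal, because $X$ and $Y$ differ there. But then $0=F(X)-F(X+\eps C)=\lambda\eps\sum_{i,j}d_{ij}C_{ij}$, a contradiction.
\end{proof}

A list of numbers has \emph{unique subset sums} if different sets of its positions always give different sums. Every cycle in Theorem~\ref{thm:unique} contains a cell $(i,j)$ with $1\le i<j$. So the hypothesis holds when the whole list $(d_{ij})_{1\le i<j\le T}$ has unique subset sums, a case also mentioned in \cite{AK}.

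\begin{corollary}
Let $d$ be the Euclidean distance on $\reals^m$. For Lebesgue-almost every $(\obs_1,\ldots,\obs_T)$, the optimal terminal distribution is unique for all $\lambda$.
\end{corollary}

\begin{proof}
The case $m=1$ follows from Proposition~\ref{prop:line} in the appendix. For $m\ge2$, consider any of the finitely many functions $\sum_{i<j}c_{ij}\|\obs_i-\obs_j\|$ with $c_{ij}\in\{0,\pm1\}$ not all zero. It is continuous, and it is real analytic on the set of tuples of distinct points, which is open, dense and connected. It is not identically zero: if $c_{ij}\ne0$, it is not differentiable at a tuple whose only coincidence is $\obs_i=\obs_j$. Its zero set is therefore null, and Theorem~\ref{thm:unique} applies outside these null sets.
\end{proof}

Theorem~1 of \cite{AK} claims uniqueness assuming only that the nonzero distances along each simple path through the observations have unique subset sums. We call this the \emph{path condition}. It is not sufficient.

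\begin{example}\label{ex:counter}
Take the observations $0,9,6,10$ on the real line, in this order, with $\lambda=\frac12$. The distances are
\[
d_{12}=9,\quad d_{13}=6,\quad d_{14}=10,\quad d_{23}=3,\quad d_{24}=1,\quad d_{34}=4.
\]
They are distinct and a simple path has at most three edges, so the path condition could fail only through one distance being the sum of two others. The only such relations are $1+3=4$, $1+9=10$, $3+6=9$ and $4+6=10$. Each uses the three edges of a triangle, which do not form a simple path. So the path condition holds.

Let $u=(3,\frac32,3,2)$ and $v(S)=\sum_{t\in S}u_t-\frac12D(S)$. Then $v(\emptyset)=0$, and the other values are
\[
\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccccccccccccccc}
S&1&2&3&4&12&13&14&23&24&34&123&124&134&234&1234\\\hline
v(S)&3&1.5&3&2&0&3&0&3&3&3&1.5&1.5&3&3&1.5
\end{array}
\]
By \eqref{dictionary} and the inequality $\log q\le u_tq-1-\log u_t$, every feasible matrix satisfies
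\[
F(\Expt\,\Pi_S)\le\Expt\,v(S)-4-\log27\le-1-\log27.
\]
Now consider the following two laws for $S$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{cccccc}
\toprule
\{1\}&\{1,3\}&\{2,3\}&\{2,4\}&\{2,3,4\}&\text{Terminal distribution}\\
\midrule
\frac13&0&\frac16&\frac13&\frac16&\frac13\delta_0+\frac16\delta_6+\frac12\delta_{10}\\
\frac16&\frac16&\frac16&\frac12&0&\frac16\delta_0+\frac13\delta_6+\frac12\delta_{10}\\
\bottomrule
\end{array}
\]
Under each law the probabilities $\Pr(t\in S)$ are $\frac13,\frac23,\frac13,\frac12$ and $\Expt\,D(S)=2$, so each attains the bound. By Proposition~\ref{prop:reduction} there are two optimal solutions, supported on the observations, with different terminal distributions.\hfill$\square$
\end{example}

The proof in \cite{AK} takes a cycle from the difference of two optimal flows and infers that its signed length is zero. However, one cycle can alter the log terms even though the whole difference does not. In Example~\ref{ex:counter} the difference consists of two triangles, on $\{1,3,\text{sink}\}$ and $\{2,3,4\}$. They have signed lengths $6$ and $-6$, and they change the flow through node $3$ in opposite directions. In the matrix they form a single alternating cycle, for which $d_{13}-d_{23}+d_{24}-d_{34}=0$.

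\section{Analysis of Components}\label{sec:components}
We now turn to the main theorem. As in \cite{AK}, the \emph{components} of a feasible matrix $X$ are those of the graph on $[T]$ that joins distinct $i$ and $j$ when $X_{ij}>0$ or $X_{ji}>0$. All we need is that $X_{ks}=0$ when $k$ and $s$ lie in different components.

\subsection*{Can an Observation Gain Probability by Being Made Earlier?}
Label the observations by their times in the original order $\sigma$, and keep these labels throughout. For $s'<s$, let $\sigma'$ be the order in which observation $s$ is made at time $s'$ and observations $s',\ldots,s-1$ are each delayed by one period. The function $F$ is the same for both orders. The only change in passing from $\sigma$ to $\sigma'$ is that, for $s'\le k<s$, the cell $(k,s)$ stops being admissible and the cell $(s,k)$ becomes admissible. We call these cells $(s,k)$ \emph{new}. They all lie in row $s$.

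\begin{theorem}\label{thm:main}
Let $\mathcal X$ be the set of $\sigma$-optimal matrices with $X_{ks}=0$ for $s'\le k<s$, and suppose that it is nonempty. Let $\mathcal Y$ be the set of $\sigma'$-optimal matrices.
\begin{enumerate}[label=(\alph*)]
\item For every $X\in\mathcal X$ there is a $Y\in\mathcal Y$ with $Y_{s0}\le X_{s0}$.
\item For every $Y\in\mathcal Y$ there is an $X\in\mathcal X$ with $Y_{s0}\le X_{s0}$.
\end{enumerate}
In particular, if the optimal entry in cell $(s,0)$ is unique for at least one of the two orders, then $Y_{s0}\le X_{s0}$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$.
\end{theorem}

\begin{proof}
Suppose that $X\in\mathcal X$ and $Y\in\mathcal Y$ have $Y_{s0}>X_{s0}$. Apply Lemma~\ref{lem:exchange} with $(s,0)$ as the marked cell of row $s$, so that no new cell is marked. Both $X$ and $Y$ are feasible for $\sigma'$, and hence so are $X+\eps C$ and $Y-\eps C$. The matrix $X+\eps C$ still vanishes in the new cells, so it is also feasible for $\sigma$. Thus $F(X+\eps C)\le F(X)$ and $F(Y-\eps C)\le F(Y)$, and \eqref{exchange} makes both of these equalities.

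It follows that $Y-\eps C$ is a member of $\mathcal Y$ strictly nearer to $X$ than $Y$ is, and that $X+\eps C$ is a member of $\mathcal X$ strictly nearer to $Y$ than $X$ is. Both sets are compact. So (a) holds with any $Y\in\mathcal Y$ nearest to $X$, and (b) holds with any $X\in\mathcal X$ nearest to $Y$.
\end{proof}

This contains \cite[Theorem~2]{AK}. The component hypothesis of that theorem puts the optimal solution for $\sigma$ in $\mathcal X$. Its standing assumption, the path condition, makes the observations distinct, apart from the trivial case in which they all coincide: if $\obs_i=\obs_j\ne\obs_k$ with $i\neq j$, then the path $i,k,j$ has two equal nonzero distances. By Proposition~\ref{prop:reduction}, $X_{s0}$ and $Y_{s0}$ are therefore the terminal probabilities of $\obs_s$ under the two orders. In the notation of \cite{AK} we obtain
\[
\Prob_T^\star(\{\obs_s\};\sigma')\le\Prob_T^\star(\{\obs_s\};\sigma).
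\]
This notation presupposes that the two probabilities are uniquely determined. When they are not, (a) and (b) still apply.

\section{Discussion}\label{sec:discussion}
The proof of Theorem~\ref{thm:main} is short for two reasons. The first is that the flow through a node is recorded in a matrix entry. The argument in \cite{AK} needs its two bundles of cycles to change the flow through each node in the same direction, and the triangles in Example~\ref{ex:counter} show that network cycles need not do this. With a separable objective the question does not arise. The second is the choice of a nearest optimal solution. Any one cycle that avoids the new cells then gives a contradiction, whether or not it passes through $(s,0)$, and the pigeonhole principle supplies such a cycle. There is no need to decompose $Y-X$, or to appeal to strict concavity or uniqueness. The route from \eqref{WPF} is also shorter, since Proposition~\ref{prop:reduction} replaces the moment-problem theorem, the time-expanded network and both rerouting constructions.

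The same proof works with $(s,0)$ replaced by any other cell of row $s$ that is admissible for $\sigma$. Taking $(s,s)$ shows that, under the same hypothesis, the flow through observation $s$ does not fall when it is moved earlier.

On uniqueness, Example~\ref{ex:counter} rules out any proof of \cite[Theorem~1]{AK} in its stated form. For Euclidean distances we have recovered its practical message, that an arbitrarily small perturbation of the data makes the estimate unique. We have not proved this for the $L_1$ and $L_\infty$ metrics in two or more dimensions. Theorem~\ref{thm:main} holds for these metrics regardless.

\appendix
\section{Uniqueness on the Real Line}
In one dimension the distances always satisfy linear relations, so we work with the gaps between neighbouring observations. Suppose that the observations are distinct real numbers, sorted as $z_1<\cdots<z_T$, and that $d$ is the usual distance. Put $g_\ell=z_{\ell+1}-z_\ell$.

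\begin{proposition}\label{prop:line}
If $\sum_{\ell=1}^{T-1}c_\ell g_\ell\ne0$ for every nonzero integer vector $c$ with all $|c_\ell|\le T-1$, then the optimal terminal distribution is unique.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:reduction} it is enough to consider solutions supported on the observations. Describe such a solution by the array $G_{t\ell}=\Prob_t(\{z_1,\ldots,z_\ell\})$, for $t\in[T]$ and $0\le\ell\le T$. An array is a solution when $G_{t0}=0$, $G_{tT}=1$, and the masses $G_{t\ell}-G_{t,\ell-1}$ are nonnegative. On the line, $W$ is the $L_1$ distance between distribution functions \cite{Vallender}, so the total transport cost is
\[
\sum_{\ell=1}^{T-1} g_\ell\sum_{t=1}^{T-1}|G_{t+1,\ell}-G_{t\ell}|.
\]

Suppose that $G$ and $G'$ are optimal and that $G'_{Tk}>G_{Tk}$ for some $k\in[T-1]$. Let $M=(G+G')/2$, and let $U$ be the $0$--$1$ array indicating where $G'>G$. The objective is a sum of concave terms and is constant on the segment from $G$ to $G'$. So $M$ is optimal and every term is affine on that segment. Consequently the argument of each logarithm is constant on the segment, and any mass or absolute difference that vanishes at $M$ vanishes on the whole segment. The following identities therefore hold for $G'-G$, and hence for $U$:
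\begin{enumerate}[label=(\roman*)]
\item $U_{t\ell}=U_{t,\ell-1}$ if $z_\ell=\obs_t$ or $M_{t\ell}=M_{t,\ell-1}$;
\item $U_{t+1,\ell}=U_{t\ell}$ if $M_{t+1,\ell}=M_{t\ell}$.
\end{enumerate}
Write $U_\ell$ for column $\ell$ of $U$, and let $\eps>0$ be small. Suppose that $h\in\{0,1\}^T$ jumps only where $U_\ell$ does. By (ii), adding $\pm\eps h$ to column $\ell$ of $M$ changes the cost by $\pm\eps g_\ell c_\ell(h)$, where
\[
c_\ell(h)=\sum_{t=1}^{T-1}\sgn(M_{t+1,\ell}-M_{t\ell})\,(h_{t+1}-h_t).
\]
By (i), $M\pm\eps U$ are solutions with the same log terms as $M$. Optimality gives $\sum_\ell g_\ell c_\ell(U_\ell)=0$, so by hypothesis $c_\ell(U_\ell)=0$ for every $\ell$.

Since $U_{Tk}=1$, we can write $U_k=a+b$, where $a$ indicates the last maximal run of ones and $a_T=1$. For $h\in\{a,b\}$, form $M^h$ from $M$ by adding $\eps h$ to column $k$ and $\eps U_\ell$ to each column $\ell>k$. Its masses at $z_1,\ldots,z_k$ are at least those of $M$, and its other masses are at least those of $M+\eps U$. So $M^h$ is a solution, none of its log terms is smaller than in $M$, and its cost exceeds that of $M$ by $\eps g_kc_k(h)$. Hence $c_k(a)\ge0$ and $c_k(b)\ge0$. These sum to zero, so $c_k(a)=0$.

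If the run began after time $1$, then $a$ would have exactly one jump and (ii) would give $c_k(a)=\pm1$. Thus $a_t=1$ for all $t$. But then $M^a$ has the same cost as $M$ and a strictly larger log term for the observation at $z_k$, contradicting the optimality of $M$.
\end{proof}

\end{document}
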